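**A FIXED NUMBER OF LAGRANGE MULTIPLIERS GIVES EXACT DUAL ESTIMATES IN REGULAR POLYNOMIAL PROGRAMMING PROBLEMS**

Claude

*Autonomous unpublished manuscript*

UDC 519.8

Slack variables and substitutions of the form $z_{jk}=z_jz_k$ bring every polynomial programming problem to the following form: find

$$f^*=\inf K_0(x),\qquad x\in\mathbb R^n,\tag{1}$$

subject to

$$K_i(x)=0,\qquad i=1,\dots,m,\tag{2}$$

where all the $K_i$ are quadratic functions. We denote the feasible set by $X$ and assume that it is nonempty. Lagrangian duality gives a lower estimate of $f^*$. Shor [1] proved that for a polynomial in one variable this estimate becomes exact after redundant constraints are added. He asked whether redundant constraints with this effect can be generated in general.

Every constraint contributes a variable to the dual problem, so we also ask how many are needed. For a single objective this question is empty, since the optimal multipliers combine all the constraints into one. But the constraints must be written down before the solution is known, and we therefore require them to serve a whole space of objectives.

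Let $U$ be a finite-dimensional space of polynomial functions on $X$ containing the constants. A *quadratic model with $p$ constraints* consists of quadratic functions $Q_1,\dots,Q_p$ of a vector $\xi$ of any dimension, and a linear map $f\mapsto Q^f$ from $U$ to quadratic functions of $\xi$. For each $x\in X$ there must be a point $\xi(x)$ at which all the $Q_i$ vanish and $Q^f(\xi(x))=f(x)$ for all $f\in U$. The dual estimate

$$\psi(f)=\sup_u\ \inf_\xi\Big[Q^f(\xi)+\sum_{i=1}^p u_iQ_i(\xi)\Big]$$

does not exceed $\inf_Xf$. The model is *exact* for $f$ if equality holds.

In the *complete model of level $k$*, the vector $\xi(x)$ is a basis of the polynomial functions of degree at most $k$ on $X$, and all quadratic relations among these functions are imposed. This is the sum-of-squares method [2–4]. Building on Scheiderer [5] and Marshall [6], Nie [7] proved that, in the presence of a ball constraint, it is exact at a finite level when the standard optimality conditions hold at every global minimizer. If $X$ is infinite, however, the number of constraints tends to infinity with the level. A sequence of models cannot be avoided, because Scheiderer [8] showed that in general no single model is exact for all objectives.

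Several authors have sought more economical sequences. Lasserre, Toh and Yang [9] fix the order of the matrices and let the number of multipliers grow. Lovitz and Johnston [10] use Hermitian sums of squares to minimize a form on the sphere by eigenvalue computations alone, with error $O(1/k)$. To our knowledge, no earlier construction combines a bounded number of multipliers with finite convergence for generic objectives.

We prove that the number of multipliers need not grow.

- For a bounded problem containing a ball constraint, we give an explicit sequence of models with $m+n+3$ constraints at every level. Its estimates converge to $f^*$. They equal $f^*$ from some level on if the minimizer is unique and satisfies the standard optimality conditions. The same holds for unbounded $X$ if the objective is positive at infinity (Theorem 1).
- For compact $X$, a larger but still fixed number of constraints reproduces every case of exactness of the complete models in which the minimizers are finite in number. No regularity is assumed (Theorem 2).
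- For unconstrained minimization of generic polynomials that are bounded below and have $M$ coefficients, the least possible number of constraints is of order $\sqrt M$. This holds when either the number of variables is fixed, or the degree is fixed and at least four (Theorem 3).
- With infinitely many minimizers, the conclusion of Theorem 2 can fail for every monotone sequence of models with boundedly many constraints (Theorem 4).

The number of primal variables does grow with the level.

It is convenient to describe the models by kernels. A *kernel* is a function $G(x,x')$, with scalar or square matrix values, such that $G(x',x)=G(x,x')^T$. Its *diagonal* is the function $G(x,x)$. We write $G\succeq0$ on a set if the block matrix $(G(x_a,x_b))_{a,b}$ is positive semidefinite for every finite collection of points of that set. This property is preserved on multiplying by a scalar kernel that has it, and on passing to $a(x)^TG(x,x')a(x')$.

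A scalar kernel $G\succeq0$ satisfies

$$G(x,x')^2\le G(x,x)\,G(x',x').\tag{3}$$

Hence, in a finite-dimensional space of kernels, a sequence $G_j\succeq0$ with pointwise convergent diagonals has a convergent subsequence.

For a quadratic function $K$, let $K(x,x')$ be the kernel that is affine in each argument and has diagonal $K$. Put

$$\kappa(x,x')=1+(x,x'),\qquad \mu(x,x')=\kappa(x,x')^2-\kappa(x,x)\,\kappa(x',x').$$

Then $\kappa\succeq0$, and the diagonal of $\mu$ is zero.

Let $\mathcal N$ be a linear space of scalar polynomial kernels whose diagonals vanish on $X$, of degree at most $D$ in each argument, where $D\ge3$. Let $\varphi$ be a basis of the polynomial functions of degree at most $k+D$ on $X$. On $X\times X$, every scalar polynomial kernel $G$ of that degree equals $\varphi(x)^T[G]\varphi(x')$ for a unique symmetric matrix $[G]$. Moreover, $G\succeq0$ on $X$ if and only if $[G]\succeq0$. The substitution $\xi=\varphi(x)/\kappa(x,x)^{1+k/2}$ gives the following model:

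$$\min\ \xi^T[\kappa^{k+2}K_0]\xi\quad\text{subject to}\quad \xi^T[\kappa^{k+2}]\xi=1,\quad \xi^T[\kappa^kE]\xi=0,\tag{4}$$

where $E$ runs through a spanning set of $\mathcal N$. The number of constraints does not depend on $k$. The dual estimate is

$$\psi_k=\sup\big\{\gamma:\ \kappa^k\big(\kappa^2(K_0-\gamma)+E\big)\succeq0\ \text{on }X\text{ for some }E\in\mathcal N\big\}.\tag{5}$$

Since $\kappa\succeq0$, we have $\psi_k\le\psi_{k+1}\le f^*$. By (3), a finite supremum is attained, both here and in the complete models. If $X$ lies on a sphere centered at the origin, then $\kappa(x,x)$ is constant, and the new variables can be taken to be monomials up to a constant factor.

Two examples explain the roles of $\kappa$ and $\mu$.

I. Let $K_i=x_i^2-1$, $i=1,\dots,n$, and let $K_0$ have a unique minimizer $r$ on $X=\{\pm1\}^n$. Choose $\lambda$ so that $L=K_0-f^*-\sum\lambda_iK_i$ is stationary at $r$. The row and column of the matrix $(L(x,x'))_{x,x'\in X}$ indexed by $r$ are zero, and its other diagonal entries are positive. Entrywise multiplication by $(\kappa/(n+1))^k$ preserves the diagonal and sends the other entries to zero. Thus $\kappa^kL\succeq0$ for large $k$.

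II. When $X$ is infinite, there is an obstacle to this argument. A scalar polynomial kernel with $G\succeq0$ on $X$ satisfies $G(x,\bar x)\ge0$ at all complex points of the Zariski closure of $X$. A wrong sign at such a point cannot be corrected by powers of $\kappa(x,\bar x)>0$. But $\mu(x,\bar x)>0$ at every nonreal point, so multiples of $\mu$ can correct the sign without changing the diagonal.

We now specify $\mathcal N$. To include inequalities, write $x=(v,t)$, where $t_1,\dots,t_\ell$ are the slack variables and $\ell\ge0$. Thus $K_i=R_i(v)-t_i^2$ for $i\le\ell$, which expresses $R_i(v)\ge0$, and $K_i=R_i(v)$ for $i>\ell$. The objective depends only on $v$. Let $\mathcal N$ be spanned by the $m$ kernels $\kappa^2K_i$ and the $n+2$ kernels

$$\mu,\qquad \mu\cdot(v,v'),\qquad \mu\cdot(v_j+v_j')\ \ (j\le n-\ell),\qquad \mu\cdot t_it_i'\ \ (i\le\ell).\tag{6}$$

These are the redundant constraints. The model (4) then has $m+n+3$ constraints in all.

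Let $T\subset\mathbb R^{n+1}$, with coordinates $\zeta=(\zeta_0,x)$, be the real Zariski closure of the cone over $\{1\}\times X$. We call $K_0$ *positive at infinity* if its quadratic part is positive at all nonzero points of $T$ with $\zeta_0=0$. There are no such points if $X$ lies on a sphere, or if one of the inequalities confines $v$ to a ball. For any compact problem, adding the inequality $c-|v|^2-\sum_{i\le\ell}R_i(v)\ge0$ with large $c$ places $X$ on a sphere centered at the origin.

We call $K_0$ *regular* if it is positive at infinity, has a unique global minimizer $v=r$, and satisfies the following standard conditions there.

(i) The gradients $\nabla R_i(r)$ of the equalities and active inequalities are linearly independent.

(ii) The Lagrange multipliers $\lambda_i$ of the active inequalities are positive.

(iii) The Hessian of $K_0-\sum\lambda_iR_i$ is positive definite on the orthogonal complement of those gradients.

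Suppose that a ball constraint is present and (i) holds at all feasible points. Then almost every linear perturbation of any objective is regular. Conditions (ii) and (iii) follow from [11], and uniqueness follows because the optimal value is concave in the perturbation and so is differentiable almost everywhere.

**THEOREM 1.** *For the models (4) with the redundant constraints (6), the following hold.*

*(a) If $K_0$ is positive at infinity, then $\psi_k\to f^*$.*

*(b) If $K_0$ is regular, then $\psi_k=f^*$ for all sufficiently large $k$. One value of $k$ serves for any compact set of regular objectives.*

**Proof.** We use homogeneous arguments $\zeta,\omega\in\mathbb R^{n+1}$, so that $\kappa=(\zeta,\omega)$ and $\mu=\kappa^2-(\zeta,\zeta)(\omega,\omega)$. The scalar product is extended bilinearly to complex vectors. A *biform of degree $e$* is a real polynomial kernel that is homogeneous of degree $e$ in each argument.

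We shall repeatedly use Finsler's lemma in the following form. Let $A$ and $B$ be continuous Hermitian matrix functions on a compact set, with $B\succeq0$ and $A$ positive definite on $\ker B$ at each point. Then $A+\rho B\succ0$ everywhere for large $\rho$.

The proof rests on two lemmas.

**LEMMA 1.** *Let $H$ be a matrix biform of degree $e$ with $H(\zeta,\zeta)\succ0$ on $T\setminus\{0\}$. Then there are $C$ and $k$ such that*

$$\kappa^k(\kappa^2H+C\kappa^e\mu I)\succeq0\quad\text{on }T.$$

*The same $C$ and $k$ serve for all biforms of degree $e$ sufficiently close to $H$.*

**Proof.** Let $T$ be the real zero set of forms $P_1,\dots,P_s$. Take an integer $q\ge e+2$ with $q\ge\deg P_j$ for all $j$, and put

$$F=\kappa^{q-e}H+C\Big(\kappa^{q-2}\mu+\sum_j\kappa^{q-\deg P_j}P_j(\zeta)P_j(\omega)\Big)I.$$

For a complex unit vector $\eta$, the expression in parentheses takes at $(\eta,\bar\eta)$ the value $1-|(\eta,\eta)|^2+\sum|P_j(\eta)|^2\ge0$. It vanishes only if $\eta=e^{i\theta}\zeta$ with $\zeta\in T$, and then $H(\eta,\bar\eta)=H(\zeta,\zeta)\succ0$. So for large $C$ we have $F(\eta,\bar\eta)\succ0$ for all complex $\eta\ne0$.

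It remains to show that some power of $\kappa$ times $F$ is $\succeq0$ on $\mathbb R^{n+1}$, since the terms containing $P_j$ vanish on $T$. This is the matrix version of Quillen's theorem [12, 13]. We give a proof that shows the uniformity, using the idea of inverting an integral operator as in [14].

Let $d\gamma$ be the standard complex Gaussian measure, and for $p\ge q$ define

$$S_pF(\zeta,\omega)=\int F(\eta,\bar\eta)\,(\zeta,\bar\eta)^p(\omega,\eta)^p\,d\gamma(\eta).$$

If $F(\eta,\bar\eta)\succeq0$ everywhere, then $S_pF\succeq0$ on $\mathbb R^{n+1}$. For forms $g,h$ of equal degree, $\int g(\eta)h(\bar\eta)\,d\gamma=h(\partial)g$. Thus for $|\alpha|=|\beta|=q$, Leibniz's rule gives

$$S_p(\zeta^\alpha\omega^\beta)=\partial^\beta(\zeta,\partial)^p\big[\eta^\alpha(\omega,\eta)^p\big]=p!\,\kappa^{p-q}\sum_{j=0}^q\binom pj\Phi_j,$$

$$\Phi_j=\frac{\kappa^{q-j}}{j!}\,\partial^\beta\big[(\omega,\eta)^j\,(\zeta,\partial)^j\eta^\alpha\big],$$

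where the derivatives are taken in $\eta$. The $\Phi_j$ have bidegree $(q,q)$ and do not depend on $p$, and $\Phi_q=q!\,\zeta^\alpha\omega^\beta$.

Consequently $S_p=c_p\kappa^{p-q}W_p$, where $c_p>0$ and $W_p$ is a real linear operator on the polynomials of bidegree $(q,q)$ that tends to the identity. It commutes with the interchange of $\zeta$ and $\omega$, as the substitution $\eta\mapsto\bar\eta$ shows. For large $p$, the biform $\widetilde F=W_p^{-1}F$ therefore still satisfies $\widetilde F(\eta,\bar\eta)\succ0$ on the unit sphere. This persists under small changes of $H$. Hence $\kappa^{p-q}F=c_p^{-1}S_p\widetilde F\succeq0$. Lemma 1 is proved.

The next lemma allows the diagonal to have zeros.

**LEMMA 2.** *Let $a$ be a vector of forms of a common degree $\delta$, and let $H$ be a matrix biform of degree $e$. Suppose that at each $\zeta\in T\setminus\{0\}$,*

$$a(\zeta)^TH(\zeta,\zeta)a(\zeta)>0\ \text{ if }a(\zeta)\ne0,\qquad H(\zeta,\zeta)\succ0\ \text{ if }a(\zeta)=0.$$

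*Then there are $C$ and $k$ such that*

$$\kappa^k\Big[\kappa^2\,a(\zeta)^TH(\zeta,\omega)a(\omega)+C\kappa^e\mu\cdot\big(a(\zeta),a(\omega)\big)\Big]\succeq0\quad\text{on }T.\tag{7}$$

*The same $C$ and $k$ serve for all pairs sufficiently close to $(a,H)$.*

**Proof.** Put

$$N(\zeta,\omega)=\big(a(\zeta),a(\omega)\big)I-a(\omega)a(\zeta)^T.$$

Then $a(\zeta)^TN(\zeta,\omega)a(\omega)=0$ identically. Also $N(\zeta,\zeta)\succeq0$, and its null space is spanned by $a(\zeta)$ when $a(\zeta)\ne0$. By Finsler's lemma, $\kappa^\delta H+\rho\kappa^eN$ has a positive definite diagonal on $T\setminus\{0\}$ for large $\rho$. Apply Lemma 1 to this biform, and multiply the result by $a(\zeta)^T$ on the left and $a(\omega)$ on the right. The term containing $N$ disappears and (7) remains. The biform depends continuously on $(a,H)$, which gives the last assertion. Lemma 2 is proved.

We return to the theorem. Let $\gamma<f^*$. The homogenization of $K_0-\gamma$ is positive on $T\setminus\{0\}$. Lemma 1 gives

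$$\kappa^k\big(\kappa^2(K_0-\gamma)+C\kappa\mu\big)\succeq0\quad\text{on }X.$$

The kernel $\kappa\mu$ is a sum of kernels from (6). Hence $\psi_k\ge\gamma$, which proves (a).

Now let $K_0$ be regular. Let $J$ be the set of active inequalities, and put $\lambda_i=0$ for the inactive ones. Stationarity at $r$ gives

$$L:=K_0-f^*-\sum_i\lambda_iK_i=(v-r)^TA_0(v-r)+\sum_{i\in J}\lambda_it_i^2=a^TAa.$$

Here $2A_0$ is the Hessian in (iii), $a=(v-r,\,t_J)$, and $A=\operatorname{diag}(A_0,\lambda_J)$.

Each equality and each active inequality can be written as $K_i=(b_i,a)$ with $b_i$ affine in $x$. Namely, the first block of $b_i$ is $\nabla R_i((v+r)/2)$. For $i\in J$, the entry paired with $t_i$ is $-t_i$. All other entries are zero. Homogenize $a$ and the $b_i$ to linear forms, and put

$$H=\kappa A+\rho\sum_i b_i(\zeta)b_i(\omega)^T.$$

The homogenized constraints vanish on $T$, so

$$a(\zeta)^TH(\zeta,\omega)a(\omega)=\kappa L(\zeta,\omega)\quad\text{on }T\times T.$$

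We check the hypotheses of Lemma 2. By uniqueness of the minimizer and positivity at infinity, $L(\zeta,\zeta)$ is positive on $T\setminus\{0\}$ except on the finitely many lines through feasible points $(1,r,t)$. On those lines $a=0$ and $b_i=\zeta_0(\nabla R_i(r),0)$. By (ii) and (iii), $A$ is positive definite on the subspace orthogonal to these vectors. Hence $H(\zeta,\zeta)\succ0$ at the nonzero points of these lines for large $\rho$.

Lemma 2, with $e=1$, now gives

$$\kappa^{k+1}\Big[\kappa^2L+C\mu\cdot\Big((v,v')-(r,v+v')+|r|^2+\sum_{i\in J}t_it_i'\Big)\Big]\succeq0\quad\text{on }X.$$

The unknown point $r$ enters the last term only through the coefficients of the kernels (6). The expression in brackets therefore belongs to $\kappa^2(K_0-f^*)+\mathcal N$, and $\psi_{k+1}=f^*$.

Finally, (i)–(iii) and the implicit function theorem give, for every nearby objective, a feasible stationary point with the same active set. This point and its multipliers depend continuously on the objective, and so do $a$ and $H$. By the last assertion of Lemma 2, the estimate at the same level is at least the value of the new objective at this point. It is therefore exact. Compactness and monotonicity in $k$ complete the proof. Theorem 1 is proved.

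We next remove the regularity assumptions. The feasible set may be singular, and there may be several minimizers, degenerate to any order. As noted above, one additional slack variable places a compact $X$ on a sphere, and a finite set of minimizers remains finite.

**THEOREM 2.** *Let $X$ lie on a sphere centered at the origin. There is a number $D$, depending only on the constraints (2), with the following property. Let $\mathcal N$ consist of all scalar polynomial kernels of degree at most $D$ in each argument whose diagonals vanish on $X$. Then, for every quadratic $K_0$ with finitely many global minimizers on $X$, some model (4) is exact if and only if some complete model is exact.*

**Proof.** Put $f=K_0-f^*$. Some complete model is exact precisely when $f$ is a sum of squares of polynomials on $X$. If $\psi_k=f^*$, then the diagonal of an optimal kernel in (5) gives such a representation.

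Conversely, let $P_1,\dots,P_s$ generate the ideal of $X$, and suppose that

$$f=\sum_\alpha q_\alpha^2+\sum_lw_lP_l.\tag{8}$$

We have no control over the degrees in (8). Below, "bounded" means bounded in terms of the constraints alone. We first obtain a representation of bounded degree modulo $f^2$. Working modulo $f^2$ is an idea from the local–global principle of [5, 6].

The set $\Gamma$ of minimizers is finite and is defined by quadratic equations. It has at most $3^n$ points by the Milnor–Thom bound [15]. Hence the polynomials

$$g_j=\prod_{r\in\Gamma}(x_j-r_j),\qquad j=1,\dots,n,$$

have bounded degree.

We use the real Nullstellensatz with degree bounds [16]. It states that if $g$ vanishes at all real solutions of a polynomial system, then $g^{2e}+\sigma$ is a polynomial combination of the equations, for some $e$ and some sum of squares $\sigma$. The exponent $e$ and all the degrees are bounded in terms of the number of variables and the number and degrees of the given polynomials. Applied to $K_1=\dots=K_m=f^2=0$, it gives

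$$g_j^{2e}+\sigma_j=h_jf^2\quad\text{on }X,\tag{9}$$

with a common bounded $e\ge1$, sums of squares $\sigma_j$ of bounded degree, and $h_j$ of bounded degree.

The $g_j^{2e}$ are monic polynomials in separate variables. Division by them does not increase total degree. It leaves a remainder of bounded degree, which is zero exactly for members of the ideal that they generate. Let $\tilde q_\alpha$ and $\tilde w_l$ be the remainders of $q_\alpha$ and $w_l$. By (8), the polynomial $f-\sum\tilde q_\alpha^2-\sum\tilde w_lP_l$ lies in this ideal, and its degree is bounded. Therefore

$$f=\sum_\alpha\tilde q_\alpha^2+\sum_jc_jg_j^{2e}\quad\text{on }X,$$

with $c_j$ of bounded degree. By (9),

$$c_jg_j^{2e}=\Big(\frac{c_j+1}2\Big)^2g_j^{2e}+\Big(\frac{c_j-1}2\Big)^2(\sigma_j-h_jf^2)\quad\text{on }X.$$

Thus $f=\sigma+hf^2$ on $X$, where $\sigma=a_1^2+\dots+a_N^2$ and all the degrees are bounded. For any constant $c$, it follows that

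$$f=(1-cf)(a_1^2+\dots+a_N^2)+(h+c-chf)f^2\quad\text{on }X.\tag{10}$$

Take $c>\max_\Gamma|h|$. Then both coefficients in (10) are positive on $\Gamma$.

Put $a=(a_1,\dots,a_N,f)$. Let $\Delta(x)$ be the diagonal matrix of the coefficients in (10), and put $H(x,x')=(\Delta(x)+\Delta(x'))/2$. On $\Gamma$ we have $\Delta\succ0$ and hence $a=0$. On $X\setminus\Gamma$ we have $a^T\Delta a=f>0$. Since $T$ has no nonzero points with $\zeta_0=0$, Lemma 2 applies after homogenization by powers of $\zeta_0$.

Set $\zeta_0=\omega_0=1$ in (7). The expression in brackets has bounded degree, and its diagonal on $X$ is $\kappa(x,x)^2f(x)$. For a bounded $D$ it therefore differs from $\kappa^2(K_0-f^*)$ by an element of $\mathcal N$. Hence $\psi_k=f^*$ for some $k$. Theorem 2 is proved.

We turn to the number of constraints that are necessary. The lower bounds below apply to all quadratic models, whatever the substitution and the number of variables.

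**LEMMA 3.** *Consider a quadratic model with $p$ constraints. There is a space $\mathcal K$ of scalar kernels on $X$, of dimension at most $\dim U+p+1$, with the following properties.*

*(a) The diagonals of its elements form the space $U$.*

*(b) Its elements are affine in each of $\xi(x)$ and $\xi(x')$, for one semialgebraic map $\xi$.*

*(c) If the model is exact for $f$ and $f^*=\inf_Xf$ is finite, then $\mathcal K$ contains a kernel $G\succeq0$ with diagonal $f-f^*$.*

**Proof.** The conditions on $\xi(x)$ in the definition of a model are semialgebraic, so $\xi$ can be chosen semialgebraically [15]. Let $\mathcal K$ be spanned by $1$ and by the kernels $Q^f(\xi(x),\xi(x'))$ and $Q_i(\xi(x),\xi(x'))$. This gives (a), (b) and the dimension bound.

Under the hypothesis of (c), for each $\varepsilon>0$ some quadratic function $Q^f-f^*+\varepsilon+\sum u_iQ_i$ is nonnegative everywhere. It is a sum of squares of affine functions, so its kernel is $\succeq0$. Let $\varepsilon\to0$ and use (3). Lemma 3 is proved.

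Recall that a semialgebraic map on an open set is analytic outside a relatively closed subset of smaller dimension [15].

Let $U$ now be the space of polynomials of degree at most $2d$ in $z\in\mathbb R^\nu$, and let $M=\binom{\nu+2d}{\nu}$ be its dimension. This is the setting of the multivariate conjecture in [1]. Call $P\in U$ *regular* if its part of degree $2d$ is positive definite and it has a unique global minimizer, with positive definite Hessian there. Regular polynomials form an open dense subset of those members of $U$ that are bounded below. For density, add $\varepsilon|z|^{2d}$, and then add $\varepsilon|z-r|^2$ for a minimizer $r$ of the result.

**THEOREM 3.** *(a) There is a sequence of models for $(\mathbb R^\nu,U)$, with nondecreasing estimates and at most $2\binom{\nu+d}{d}$ constraints each, that is eventually exact on every compact set of regular polynomials. For fixed $\nu$ there is such a sequence with $O(\sqrt M)$ constraints.*

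*(b) Every model that is exact on a nonempty open set of polynomials bounded below has at least $\sqrt M-\nu-2$ constraints.*

*Thus the least possible number of constraints is of order $\sqrt M$, both for fixed $d\ge2$ as $\nu\to\infty$ and for fixed $\nu$ as $d\to\infty$.*

**Proof.** (a) Let $\mathcal A$ be a set of monomials of degree at most $d$ with three properties:

- every monomial of degree at most $2d$ is a product of two members of $\mathcal A$;
- every member of degree at least two is a product of two members of lower degree;
- after homogenization to degree $d$ by a variable $z_0$, the set contains $z_i^{d-1}z_j$ for all $0\le i,j\le\nu$.

Take the $n=|\mathcal A|-1$ nonconstant members as variables. The second property supplies $m=n-\nu$ triangular quadratic equations, which define the graph of the substitution and have independent gradients. The first property expresses $P$ as a quadratic function $K_0$ depending linearly on $P$.

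By the third property, the monomials embed projective space, and real points of the image come from real points. So the points of $T$ with $\zeta_0=0$ are multiples of images of real points $(0,z)$. At such an image, the quadratic part of $K_0$ equals the part of $P(z)$ of degree $2d$. Hence $K_0$ is regular whenever $P$ is. Theorem 1 gives the required sequence, with $m+n+3\le2|\mathcal A|$ constraints. Taking all monomials of degree at most $d$ proves the first assertion.

For the second, fix $\nu$. Put $b=\lceil\sqrt d\,\rceil$ and $h=\lfloor d/(\nu(\nu+1))\rfloor$, and let $d$ be so large that $b<h$. Let $S$ consist of the integers in $[0,d]$ that are divisible by $b$ or have remainder at most $b$ modulo $h$. Let $\mathcal A$ consist of the homogeneous monomials $z_0^{\beta_0}\cdots z_\nu^{\beta_\nu}$ of degree $d$ with at most one exponent outside $S$. Then $|S|=O(\sqrt d)$ and $|\mathcal A|=O(d^{\nu/2})=O(\sqrt M)$.

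The third property holds because $0,1\in S$. For the second, consider the exponents $\beta_1,\dots,\beta_\nu$. If all are at most $b$, split off one variable. Otherwise, if all are multiples of $b$, split off some $z_i^b$. In the remaining case, separate the multiples of $b$ from the remainders modulo $b$.

For the first property, let $\alpha_0+\dots+\alpha_\nu=2d$, and let $\alpha_s\ge2d/(\nu+1)$ be the largest exponent. For $i\ne s$, choose $j$ with $jh\le\alpha_i/2<(j+1)h$. Let $\beta_i$ be the largest multiple of $b$ not exceeding $\alpha_i-jh$, and put $\beta_i'=\alpha_i-\beta_i\in[jh,jh+b)$. Both numbers are at most $\alpha_i/2+h$. Hence each of the sums $\sum_{i\ne s}\beta_i$ and $\sum_{i\ne s}\beta_i'$ is at most $d-\alpha_s/2+\nu h\le d$, and all their terms lie in $S$. Completing both vectors to degree $d$ gives two members of $\mathcal A$ with product $z^\alpha$.

(b) Let the model have $p$ constraints and be exact on the open set $\Omega$. After a small perturbation, $\Omega$ contains a polynomial $P$ with a minimizer $r^0$ such that

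$$P(z)-P(r^0)\ge\varepsilon\big(|z-r^0|^2+|z-r^0|^{2d}\big)$$

for some $\varepsilon>0$. The shifted polynomials $P_r(z)=P(z-r+r^0)$ belong to $\Omega$ for all $r$ near $r^0$. Choose an open ball $B$ of such points $r$ on which the map $\xi$ of Lemma 3 is analytic.

Fix $r\in B$. The space $U_r$ of polynomials vanishing at $r$ together with their gradients has dimension $M-\nu-1$. For small $g\in U_r$, the polynomial $P_r+g$ lies in $\Omega$ and still has its global minimum at $r$. So $P_r+g-P(r^0)$ is the diagonal of some $G\succeq0$ in $\mathcal K$. By (3), $G(r,\cdot)=0$. These diagonals span $U_r$. Hence the linear map $G\mapsto G(r,\cdot)$ on $\mathcal K$ has rank at most

$$\rho=(M+p+1)-(M-\nu-1)=p+\nu+2.$$

Restrict all the kernels to $B\times B$. Choose $r^1\in B$ at which the rank of this map takes its largest value $\rho_0\le\rho$. Choose points $s_1,\dots,s_{\rho_0}\in B$ such that the values $G(r^1,s_j)$ determine $G(r^1,\cdot)$. The functionals $G\mapsto G(r,s_j)$ remain independent for $r$ near $r^1$, so by maximality they determine $G(r,\cdot)$.

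If $G(\cdot,s_j)=0$ for all $j$, it follows that $G(r,\cdot)=0$ for $r$ near $r^1$. By analyticity, $G=0$ on $B\times B$. Thus $G$ is determined by the $\rho_0$ functions $G(\cdot,s_j)$, and by symmetry each of these ranges over a space of dimension at most $\rho$. The restricted space has dimension at most $\rho^2$. Its diagonals form a space of dimension $M$, so $M\le(p+\nu+2)^2$. Theorem 3 is proved.

For one variable and degree $2d$, the system of [1] has $d(d-1)/2$ independent constraints and is exact for every polynomial bounded below. Theorem 3 shows that $O(\sqrt d)$ constraints suffice on any compact set of regular polynomials, and that this order is necessary as soon as the set has an interior point.

Finally, we show that the finiteness assumption in Theorem 2 cannot be dropped. The substitution $x\mapsto(1,x)^{\otimes3}$ turns the problem below into a quadratic one whose feasible set lies on a sphere.

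**THEOREM 4.** *Let $X$ be the unit sphere in $\mathbb R^{10}$, and let $U$ consist of the polynomials of degree at most six on $X$. Consider any sequence of models with nondecreasing estimates and a bounded number of constraints. Then some $f\in U$ has minimum zero and is a sum of squares of polynomials on $X$, yet no model of the sequence is exact for $f$.*

**Proof.** Consider the following quadratic forms in $w\in\mathbb R^8$:

$$p_1=w_1w_3+w_2w_4,\qquad p_2=w_1w_4-w_2w_3,\qquad p_5=w_5w_6,$$

$$p_3=w_1w_3-w_2w_4,\qquad p_4=w_1w_4+w_2w_3,\qquad p_6=w_7w_8.$$

They span the same space as the six monomials that occur in them. Up to a factor, their only quadratic relation is $p_1^2+p_2^2-p_3^2-p_4^2=0$. Put

$$F_{b,\varepsilon}=(1+b^2)(p_5^2+p_6^2)+2p_1p_5+2bp_3p_6+p_3^2+p_4^2+\varepsilon\sum_{i=1}^6p_i^2.$$

All Gram matrices of this form with respect to $p_1,\dots,p_6$ are obtained by adding $\theta$ times the relation. Such a matrix is the direct sum of the numbers $\theta+\varepsilon$ and $1-\theta+\varepsilon$ and the blocks

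$$\begin{pmatrix}1+b^2+\varepsilon&1\\1&\theta+\varepsilon\end{pmatrix},\qquad\begin{pmatrix}1+b^2+\varepsilon&b\\b&1-\theta+\varepsilon\end{pmatrix}.$$

For $\varepsilon=0$ it is positive semidefinite exactly when $\theta=1/(1+b^2)$. For $\varepsilon>0$ it is therefore positive definite whenever $|\theta-1/(1+b^2)|<\varepsilon$. Conversely, positive semidefiniteness forces the $(p_1,p_1)$ entry to satisfy

$$\frac1{1+b^2+\varepsilon}\le\theta+\varepsilon\le\frac{1+\varepsilon}{1+b^2+\varepsilon}+2\varepsilon.\tag{11}$$

Denote the first nine coordinates on $X$ by $(z,w)$. They form a chart on the upper hemisphere. For $|w^0|<1$, an integer $j$ and $\varepsilon>0$, define

$$f_{j,\varepsilon}=F_{z-j,\varepsilon}(w-w^0)\in U.$$

Approximate $1/(1+(z-j)^2)$ on $[-1,1]$ by a polynomial $\theta(z)$, with error less than $\varepsilon$. This gives a polynomial Gram matrix $\Delta(z)$ that is positive definite on $X$. Apply Lemma 2 with $a=(p_i(w-w^0))_i$ and $H=(\Delta(z)+\Delta(z'))/2$. The diagonal of (7) shows that $f_{j,\varepsilon}$ is a sum of squares on $X$. Its minimum is zero, since it vanishes for $w=w^0$.

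Suppose that each of these objectives has an exact model in the sequence. Let $N$ exceed the dimensions of all the spaces $\mathcal K$ that Lemma 3 associates with the models. Choose $z_1,\dots,z_N$ and $w^0$ so that the points $(z_i,w^0)$ lie in the chart, the maps $\xi$ of all the models are analytic near these points, and

$$\det\Big(\frac1{1+(z_i-j)^2}\Big)_{i,j=1}^N\ne0.\tag{12}$$

Such a choice exists. The functions $1/(1+(z-j)^2)$ are linearly independent, so within the chart we exclude only countably many sets of measure zero.

Next choose $\varepsilon>0$ so small that every $N\times N$ matrix whose $(i,j)$ entry lies between the bounds (11), with $b=z_i-j$, is nonsingular. This is possible by (12). Since the estimates are nondecreasing, a single model is exact for $f_{1,\varepsilon},\dots,f_{N,\varepsilon}$. Its space $\mathcal K$ contains kernels $G_j\succeq0$ with these diagonals.

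Extend $p_1,\dots,p_6$ to a basis of the quadratic forms. For $G\in\mathcal K$, let $\Lambda_i(G)$ be the coefficient of $p_1(w)p_1(w')$ in the Taylor term of bidegree $(2,2)$ of

$$G\big((z_i,w^0+w),(z_i,w^0+w')\big).$$

This is a linear functional on $\mathcal K$. For $G=G_j$, the displayed function equals $\sum_\alpha\phi_\alpha(w)\phi_\alpha(w')$, where the $\phi_\alpha$ are analytic near zero and $\sum\phi_\alpha^2=F_{z_i-j,\varepsilon}$. Since this is a quartic form, the $\phi_\alpha$ have no constant or linear terms, and the squares of their quadratic terms sum to the same form. (Passing to lowest Taylor terms at a generic point is the device used in [8].)

The exponents occurring in the summands of a sum of squares lie in half its Newton polytope [17]. Here they lie in the convex hull of six vectors with entries 0 and 1, which contains no other lattice point. So the quadratic terms belong to the span of $p_1,\dots,p_6$, and $\Lambda_i(G_j)$ lies between the bounds (11). The matrix $(\Lambda_i(G_j))$ is therefore nonsingular. This gives $\dim\mathcal K\ge N$, a contradiction. Theorem 4 is proved.

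Three remarks complete the paper.

1. When a ball constraint is present, the models of Theorem 1 can be generated by linear algebra, without knowing the ideal of $X$. In this case the homogenized $K_i$ may serve as the forms $P_j$ in Lemma 1, and every nonzero term discarded in the proof is a multiple of some $K_i(x)K_i(x')$. One may therefore take for $\varphi$ a basis of the polynomials of degree at most $k+3$ modulo the multiples of the $K_i$ of that degree, with each $K_i$ counted as having degree two.

2. Our results count dual variables. They give no bound on the level at which exactness occurs, and hence none on running time. The order of the matrices is a separate measure, for which Averkov [18] has proved lower bounds. The number $D$ in Theorem 2 comes from the real Nullstellensatz, and the bound obtained for it is very large. The explicit count $m+n+3$ is proved to give exactness only for regular objectives.

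3. Theorem 3 shows that the count in Theorem 1 cannot be lowered in general by more than a constant factor. In the problems used to show this, $m$ is comparable with $n$. We do not know whether a number of redundant constraints proportional to $n$ is necessary when $m$ is fixed.

**LITERATURE CITED**

1. N. Z. Shor, "An approach to obtaining global extremums in polynomial mathematical programming problems," Kibernetika, No. 5, 102–106 (1987).
2. N. Z. Shor, "Class of global minimum bounds of polynomial functions," Cybernetics, 23, 731–734 (1987).
3. J. B. Lasserre, "Global optimization with polynomials and the problem of moments," SIAM J. Optim., 11, 796–817 (2001).
4. P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems," Math. Program., 96, 293–320 (2003).
5. C. Scheiderer, "Sums of squares on real algebraic curves," Math. Z., 245, 725–760 (2003).
6. M. Marshall, "Representations of non-negative polynomials having finitely many zeros," Ann. Fac. Sci. Toulouse Math., 15, 599–609 (2006).
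7. J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," Math. Program., 146, 97–121 (2014).
8. C. Scheiderer, "Spectrahedral shadows," SIAM J. Appl. Algebra Geom., 2, 26–44 (2018).
9. J. B. Lasserre, K.-C. Toh, and S. Yang, "A bounded degree SOS hierarchy for polynomial optimization," EURO J. Comput. Optim., 5, 87–117 (2017).
10. B. Lovitz and N. Johnston, "A hierarchy of eigencomputations for polynomial optimization on the sphere," arXiv:2310.17827.
11. J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," Math. Oper. Res., 4, 425–430 (1979).
12. D. G. Quillen, "On the representation of Hermitian forms as sums of squares," Invent. Math., 5, 237–242 (1968).
13. D. W. Catlin and J. P. D'Angelo, "Positivity conditions for bihomogeneous polynomials," Math. Res. Lett., 4, 555–567 (1997).
14. B. Reznick, "Uniform denominators in Hilbert's seventeenth problem," Math. Z., 220, 75–97 (1995).
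15. J. Bochnak, M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin (1998).
16. H. Lombardi, D. Perrucci, and M.-F. Roy, "An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem," Mem. Amer. Math. Soc., 263, No. 1277 (2020).
17. B. Reznick, "Extremal PSD forms with few terms," Duke Math. J., 45, 363–374 (1978).
18. G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," SIAM J. Appl. Algebra Geom., 3, 128–151 (2019).
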